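# SUBSAMPLING WITH RICCI CURVATURE: SHARP COMMUNITY-SIZE EXPONENTS AND OPTIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu et al. (2023) proposed to subsample a graph by following the gradient of its Ollivier Ricci curvature, so that minority communities are not lost. Their guarantee covers communities of linear size, under side conditions on the edge probabilities, and needs a subsample containing almost all $n$ nodes. We remove the side conditions and determine how small a community the curvature gradient can separate. For equal-sized dense communities with external degree $n^\delta$, the critical size is $n^{\beta^*(\delta)}$, where $\beta^*$ is an explicit sawtooth function that falls back to zero at $\delta=1/3$ and $\delta=1/2$. Above this size, every community is separated. Below it, the curvature comparison of a within-community edge with an adjacent between-communities edge is asymptotically a fair coin toss. We then show that the original sampling rule can need a linear number of nodes. We give another curvature-gradient rule that reaches all $M$ communities with exactly $M$ nodes and estimates $M$ consistently.

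## 1 INTRODUCTION

A large network is often analyzed through a small subgraph. If the aim is to learn the number of communities $M$, the subgraph must meet every community. Uniform sampling does this poorly, since it takes about $n/k$ draws to find a community of size $k$.

**Graph subsampling by curvature.** The ORG-sub algorithm of Wu et al. (2023) repeatedly moves to the adjacent edge whose Ollivier Ricci (OR) curvature differs most from that of the current edge. Their guarantee for the stochastic block model (SBM) has two parts. Their Theorem 3.3 states that the curvature changes more when an edge leaves a community than when it stays inside. Their Theorem 4.1 deduces that each community is sampled when the sample size $\tilde n$ satisfies $\tilde n/n\to1$. Both assume communities of linear size. In that setting, however, any set of $(1-o(1))n$ nodes meets every community.

**OR curvature of random graphs.** Lin et al. (2011) showed that the suitably normalized curvature of a sparse Erdős–Rényi graph is close to $0$, $-1$ or $-2$, according to its density. Kotharkar (2026) proved uniform concentration for two equal blocks with edge probabilities of order $p$, which separates the blocks when $np^3/\log n\to\infty$. Lin et al. (2026) found the exact curvature of sufficiently dense random bipartite graphs. These results do not address communities of size $o(n)$. Such a community may affect only a lower-order term of the curvature, so the true size of the fluctuations is needed.

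**Contributions.** We strengthen both parts of the guarantee.

1. Theorem 3.2 proves gradient separation without the side conditions, for any number of communities of unequal and possibly sublinear sizes.
2. Theorem 3.3, our main result, gives the sharp size exponent for equal-sized dense communities at every external degree $n^\delta$ with $\delta\in(0,1)\setminus\{1/3,1/2\}$.
3. Proposition 4.1 shows that ORG-sub cannot in general work with $\tilde n=o(n)$. Theorem 4.2 shows that a modified rule works with $\tilde n=M$.

All proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND DEFINITIONS

Let $G=(V,E)$ have $n$ nodes. We write $N(x)$ for the neighborhood of $x$, $d_x$ for its degree, $t_{xy}=|N(x)\cap N(y)|$ for the co-degree, and $\operatorname{dist}$ for graph distance. The set of edges sharing exactly one endpoint with $e$ is $\Delta(e)$.

The SBM has communities $B_1,\dots,B_M$ of sizes $n_1,\dots,n_M$. Edges appear independently, with probability $p_i$ inside $B_i$ (*within edges*) and $q$ otherwise (*between edges*), where $0<q\le p_i<1$. All parameters may depend on $n$. Put
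$$p_\vee=\max_ip_i,\qquad a_i=n_i(p_i-q),\qquad D_i=nq+a_i,\qquad D_\wedge=\min_iD_i .$$
"W.h.p." means with probability tending to one, and $C$ is a sufficiently large absolute constant.

### 2.2 OLLIVIER RICCI CURVATURE OF GRAPHS

**Definition 2.1** (Ollivier, 2009; Lin et al., 2011). Let $m_x$ put mass $1/2$ at $x$ and $1/(2d_x)$ at each neighbor of $x$. The OR curvature of an edge is $\kappa(x,y)=1-W(m_x,m_y)$, where $W$ is the 1-Wasserstein distance for $\operatorname{dist}$. We write $K=2\kappa$.

This is the curvature used by Wu et al. The next definition names the conclusion of their Theorem 3.3.

**Definition 2.2.** The community $B_i$ is *separated* if
$$|\kappa(e)-\kappa(e')|<\kappa(e)-\kappa(e^*)$$
for every within edge $e$ of $B_i$, every within edge $e'\in\Delta(e)\cup\{e\}$, and every between edge $e^*\in\Delta(e)$.

## 3 CURVATURE GRADIENT AND COMMUNITY SIZE

### 3.1 ASYMPTOTIC RESULTS IN IMBALANCED SBM

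For $j\ne i$, define
$$K_{ii}=q+\frac{a_ip_i}{D_i},\qquad K_{ij}=q+\frac{q\min(a_i,a_j)}{\max(D_i,D_j)}.$$
These values satisfy
$$K_{ii}-K_{ij}\ \ge\ \gamma_i:=n_i(p_i-q)^2/D_i.\tag{1}$$

**Lemma 3.1** (Exact curvature). *Suppose that*
$$(1-p_\vee)\,qD_\wedge\ge C\log n.\tag{2}$$
*W.h.p. the following hold for all edges $xy$ simultaneously.*

1. $K(x,y)=(t_{xy}+2)/\max(d_x,d_y)$.
2. *If $x\in B_i$ and $y\in B_j$, possibly with $i=j$, then $|K(x,y)-K_{ij}|\le\varepsilon_i:=C_1\sqrt{K_{ii}\log n/D_i}$, where $C_1$ is absolute.*

**Theorem 3.2.** *Under (2), w.h.p. every community satisfying*
$$n_i(p_i-q)^2\ge C\big(q\sqrt{n\log n}+\log n\big)\tag{3}$$
*is separated.*

For fixed probabilities, it is enough that $p_i>q$ and that $n_i$ is a large multiple of $\sqrt{n\log n}$. Wu et al. require linear sizes and, among other conditions,
$$\frac{p_i}{q}<\frac{(n-n_i)(n+n_i+n_j)}{n^2-(n_i+n_j)(n-2n_i)}.$$
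This fails whenever $n_i\ge n/2$. For two equal blocks with $p$, $q$ and $p-q$ of the same order and $p$ bounded away from one, Theorem 3.2 needs only that $np^2$ is a large multiple of $\log n$.

### 3.2 THE SHARP SIZE EXPONENT

The answer changes when (2) fails. Consider the *planted partition model*, in which all $n_i=k$, all $p_i=p$ with $p\in(0,1)$ fixed, and
$$k=n^{\beta+o(1)},\qquad D:=nq=n^{\delta+o(1)},\qquad \beta,\delta\in(0,1),\quad\delta\notin\{1/3,1/2\}.$$
Let $d=(k-1)p+(n-k)q$ be the expected degree, and define
$$\beta^*(\delta)=\begin{cases}0,&0<\delta\le1/4,\\ (4\delta-1)/2,&1/4<\delta<1/3,\\ (3\delta-1)/2,&1/3<\delta<1/2,\\ (2\delta-1)/2,&1/2<\delta<1.\end{cases}$$

**Theorem 3.3** (Sharp size exponent). *In the planted partition model, the following hold.*

1. *If $\beta>\beta^*(\delta)$, then w.h.p. all communities are separated. More precisely, there is a deterministic $K^*$ such that w.h.p., uniformly over edges,*
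$$K(e)=K^*+o(k/d)\ \text{ for within edges},\qquad K(e)\le K^*-(p^2-o(1))k/d\ \text{ for between edges}.$$
2. *If $\beta<\beta^*(\delta)$, then $P(B_1\text{ is separated})\to0$. Moreover, for distinct $x,y\in B_1$ and $w\notin B_1$,*
$$P\big(\kappa(x,y)>\kappa(x,w)\mid xy,xw\in E\big)\to1/2 .$$

Adding random edges between communities can therefore restore separation. For example, communities of size $n^{1/10}$ are separated when $\delta$ lies in $(0,0.3)$, $(1/3,0.4)$ or $(1/2,0.6)$. They are not separated when $\delta$ lies in $(0.3,1/3)$, $(0.4,1/2)$ or $(0.6,1)$.

The proof shows why. A community adds a signal of order $k/d$. The noise comes from accidental pentagons through the edge when $\delta<1/3$, from quadrilaterals when $1/3<\delta<1/2$, and from triangles when $\delta>1/2$. Once cycles of a given length are plentiful enough to carry all the transported mass, their number stops affecting the curvature.

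Theorem 3.3 also shows that (3) is sharp up to a factor $n^{o(1)}$ for $\delta>1/2$, and that (2) cannot be dropped from Theorem 3.2.

## 4 CURVATURE GRADIENT BASED SUBSAMPLING

### 4.1 SUBSAMPLING ALGORITHM

From the current edge $e_t$, ORG-sub moves to an edge $e\in\Delta(e_t)$ maximizing $|\kappa(e)-\kappa(e_t)|$. We allow any convention about revisiting, provided that edges of $\Delta(e_t)$ leading to unsampled nodes remain eligible.

**Proposition 4.1.** *Fix $M$ and $q<p_i<1$, and let $n_i/n\to f_i>0$. Call $B_l$ intermediate if $f_l(p_l-q)$ lies strictly between the minimum and maximum of the numbers $f_i(p_i-q)$. Fix $c<q\min_if_i$. W.h.p., the first $cn$ nodes sampled by ORG-sub miss every intermediate community that does not meet the starting edge.*

Take $M=5$, $f_i=1/5$, $q=0.3$ and $p_i=0.35+0.01i$. These parameters satisfy the hypotheses of Wu et al., yet w.h.p. a community is still missing after $0.05n$ nodes. A simple random walk enters each community with probability bounded below at every step. Hence the advantage over random walk asserted in their Corollary 4.1.1 does not hold in general, and a sublinear guarantee requires a different rule.

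Define the *upward gradient* of an edge and the *barrier* between two nodes by
$$g(e)=\max_{e'\in\Delta(e)\cup\{e\}}\kappa(e')-\kappa(e),\qquad b(u,v)=\min_{\text{paths from }u\text{ to }v}\ \max_{e\text{ on the path}}g(e).$$
We set $b(u,u)=0$, and $b(u,v)=\infty$ if there is no path. Let $b(S,v)=\min_{u\in S}b(u,v)$.

---

**Algorithm 1**

**Input:** The graph $G$, its edge curvatures, and a budget $\tilde n$.

**Initialization:** Choose any node $v_1$ and set $S=\{v_1\}$.

**For** $t=2,\dots,\tilde n$:

- Choose $v_t\notin S$ maximizing $b(S,v)$, and call the maximum $b_t$.
- Add $v_t$ to $S$.

**Output:** $S$ and the values $b_t$.

---

**Theorem 4.2** (Coverage with $M$ nodes). *Assume one of the following.*

*(a) Condition (2) holds, and $n_i(p_i-q)^2\ge C\Lambda^{3/2}q\sqrt{n\log n}$ for all $i$, where $\Lambda=p_\vee/q$.*

*(b) The graph follows the planted partition model with $\beta>\beta^*(\delta)$.*

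*Then w.h.p., for every choice of $v_1$, the nodes $v_1,\dots,v_M$ lie in $M$ different communities. Under (a), this remains true if $v_t$ is restricted to the neighbors of $v_{t-1}$, so that the sample is a path.*

No sampler can cover all communities with fewer nodes. Case (a) includes every model with fixed $0<q<p_i<1$ and linear community sizes.

### 4.2 ESTIMATING $M$

Set $\tau=C_1\sqrt{\Lambda\log n/n}$ in case (a) and $\tau=p^2k/(4d)$ in case (b). In the setting of Proposition 4.1 one may instead take $\tau=n^{-1/4}$, which involves no model parameters. Run Algorithm 1 until $b_t\le\tau$ for the first time, and put $\widehat M=t-1$.

**Corollary 4.2.1.** *Under the assumptions of Theorem 4.2, $P(\widehat M=M)\to1$. Further, let $s\le\min_in_i$, and draw a uniform $s$-subset of $\{v:b(v_t,v)\le\tau\}$ for each $t\le\widehat M$. Up to relabeling, the induced subgraph is within total variation distance $o(1)$ of an SBM with $M$ communities of size $s$ and the original edge probabilities.*

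The consistency is two-sided, whereas Corollary 4.1.2 of Wu et al. concerns only underestimation.

### 4.3 COMPUTATIONAL ANALYSIS

Under (2), each curvature is obtained from one neighborhood intersection, without a linear program. Given the curvatures, a minimum spanning forest for $g$ contains a minimizing path for every finite barrier. Algorithm 1 therefore takes time $O(|E|\log n+\tilde nn)$. Unlike a step of ORG-sub, it reads the curvatures of all edges.

## 5 CONCLUSION

We determined the sharp size exponent for curvature-gradient separation of dense communities, and reduced the sample size needed for coverage from $(1-o(1))n$ to $M$. The lower bound concerns OR curvature and does not restrict other statistics. The critical densities $\delta=1/3$ and $\delta=1/2$, and the sharp exponent when $p\to0$, are not settled here.

# Appendix

## A PROOF DETAILS

### A.1 TWO TRANSPORT LEMMAS

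For an edge $xy$ with $d_x\ge d_y$, put $\lambda=d_x/d_y$, $Q=N(x)\cap N(y)$, $t=|Q|$, and
$$X=N(x)\setminus(Q\cup\{y\}),\qquad Y=N(y)\setminus(Q\cup\{x\}).$$
A *reduced plan* $\pi$ sends mass $1$ from each node of $X$. It delivers $\lambda$ to each node of $Y$ and $\lambda-1$ to each node of $Q\cup\{y\}$. All distances involved lie in $\{1,2,3\}$, and $\operatorname{dist}(a,y)=2$ for $a\in X$.

**Lemma A.1.** *For every integer $r\ge0$,*
$$d_x\big(K(x,y)+r\big)=(r+1)(t+1)+\lambda+\Gamma_r,\qquad\Gamma_r=\max_\pi\sum_{a,b}\pi(a,b)\big(r+1-\operatorname{dist}(a,b)\big).\tag{4}$$
*In particular, $K(x,y)\le(t+2)/d_x$. Equality holds if some reduced plan serves $Y\cup Q$ along edges only.*

*Proof.* The signed measure $2d_x(m_x-m_y)$ equals $d_x-\lambda$ at $x$, $1$ on $X$, $-\lambda$ on $Y$, $1-\lambda$ on $Q$, and $1-d_x$ at $y$. The least cost of moving its positive part to its negative part is $2d_xW(m_x,m_y)$.

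Choose an optimal plan that sends as much as possible from $x$ to $y$. If $x$ sends mass to some $b\ne y$, then $y$ receives mass from some $a\in X$. Exchanging destinations does not increase the cost, because $1+\operatorname{dist}(a,b)\le2+\operatorname{dist}(x,b)$. This contradicts the choice of plan. So $x$ sends everything to $y$, and the remainder is a reduced plan.

If $T$ is the least cost of a reduced plan, we obtain $d_xK=d_x+\lambda-T$. Since $|X|=d_x-1-t$, this is (4). The last claims follow from $\Gamma_0\le-(\lambda-1)$ and its equality case. ∎

**Lemma A.2.** *Two disjoint sets, with at most $n$ points in all, carry weights $w\in[0,1]$ summing to $s$ on each side. Cross pairs are linked independently, each with probability at least $\rho$, where $s\rho\ge56$. With probability at least $1-2ne^{-s\rho/8}$, the weights on one side can be transported to the other along links.*

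*Proof.* If they cannot, max-flow min-cut gives two sets on opposite sides, with no link between them and total weight above $s$. One of them has weight above $s/2$. Call the other $U$, and let $u=|U|\ge1$. The weight $F$ of the points linked to $U$ then satisfies $F<\min(u,s/2)$.

For a fixed $U$, we have $F=\sum_bw_b\xi_b$ with independent indicators satisfying $P(\xi_b=0)\le e^{-\rho u}$. Jensen's inequality gives $Ee^{-\theta w_b\xi_b}\le(Ee^{-\theta\xi_b})^{w_b}$ for $\theta>0$. Thus
$$Ee^{-\theta F}\le\big(e^{-\rho u}+(1-e^{-\rho u})e^{-\theta}\big)^s.$$
If $\rho u\ge4$, taking $\theta=\rho u$ gives $P(F\le s/2)\le(2e^{-\rho u/2})^s\le e^{-s\rho u/4}$. If $\rho u<4$, then $(1-e^{-\rho u})(1-e^{-1})\ge\rho u/7$, and taking $\theta=1$ gives $P(F\le u)\le e^{u-s\rho u/7}\le e^{-s\rho u/8}$. Sum over $u$ and the at most $n^u$ choices of $U$. ∎

### A.2 PROOFS OF LEMMA 3.1 AND THEOREM 3.2

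*Proof of Lemma 3.1.* Fix $x,y$ and reveal all edges at these nodes. The number of other nodes adjacent to $y$ but not to $x$ is a sum of independent indicators with mean at least $(1-p_\vee)(D_\wedge-2)$. By Chernoff's inequality, it is at least $(1-p_\vee)D_\wedge/4$, except with probability $e^{-\Omega((1-p_\vee)D_\wedge)}$. The same holds with $x$ and $y$ exchanged.

Suppose $xy\in E$ and $d_x\ge d_y$. Divide the weights of the reduced problem by $\lambda$. They now lie in $[0,1]$, with total $s\ge|Y|$ on each side. Link $X$ to $Y\cup Q$ by the edges of $G$, which are still unrevealed, and link all of $X$ to $y$. Lemma A.2 with $\rho=q$, followed by Lemma A.1, gives statement 1. The failure probability over all pairs is
$$O\big(n^3e^{-\Omega((1-p_\vee)qD_\wedge)}\big).\tag{5}$$

For statement 2, put $\bar D=\max(D_i,D_j)$. Direct computation gives $Et_{xy}=K_{ij}\bar D+O(1)$ and $Ed_x=D_i+O(1)$. Also $K_{ij}\bar D\ge qD_\wedge\ge C\log n$. By Chernoff's inequality, w.h.p. for all pairs,
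$$t_{xy}+2=K_{ij}\bar D+O\big(\sqrt{K_{ij}\bar D\log n}\big),\qquad\max(d_x,d_y)=\bar D+O\big(\sqrt{\bar D\log n}\big).$$
Since $K_{ij}\le1$, the ratio is $K_{ij}+O(\sqrt{K_{ij}\log n/\bar D})$. Finally, $K_{ij}\le K_{ii}$ and $\bar D\ge D_i$. ∎

*Proof of Theorem 3.2.* Let $\sigma=n_i(p_i-q)^2$. Then $K_{ii}D_i=n_ip_i^2+(n-n_i)q^2\le2\sigma+2nq^2$. Hence (3) gives
$$\varepsilon_iD_i\le C_1\big(\sqrt{2\sigma\log n}+q\sqrt{2n\log n}\big)<\sigma/4,$$
that is, $\gamma_i>4\varepsilon_i$. For edges as in Definition 2.2, Lemma 3.1 and (1) yield
$$|K(e)-K(e')|\le2\varepsilon_i<\gamma_i-2\varepsilon_i\le K(e)-K(e^*).\qquad∎$$

### A.3 PROOF OF THEOREM 3.3

In this subsection, $u\lesssim v$ means $u\le n^{o(1)}v$, and $u\ll v$ means $u\le n^{-c}v$ for a constant $c>0$ and all large $n$. Both are uniform over nodes. "W.o.p." means with probability $1-n^{-\omega(1)}$.

Write $G=G_0\cup H$. Here $G_0\sim G(n,q)$, and $H$ independently contains each within-community pair with probability $(p-q)/(1-q)=p+O(q)$. The following hold w.o.p.

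- **(E1)** For all $x$, $|d_x-d|\lesssim\sqrt d$ and the $G_0$-degree of $x$ is $(1+o(1))D$. In particular, $\lambda-1\lesssim d^{-1/2}$.
- **(E2)** All $H$-degrees equal $kp$, and all $H$-co-degrees inside a community equal $kp^2$, up to errors $\ll k$.
- **(E3)** Any two disjoint subsets of a community, each of size $s=\lceil\log^2n\rceil$, are joined by an $H$-edge.

The first two follow from Chernoff's inequality. The third fails with probability at most $n^{2s}(1-p/2)^{s^2}$.

Let $X_H$ be the set of $H$-neighbors of $x$ in $X$, and $Y_H$ the set of $H$-neighbors of $y$ in $Y$. For a within edge, (E3) shows that a maximal $H$-matching between these sets has size at least $\min(|X_H|,|Y_H|)-\lceil\log^2n\rceil$.

**The case $\beta>\delta$.** Here $\beta>\beta^*$, $D\ll k$ and $d\sim kp$. For a within edge, $t=kp^2+o(k)$, and $|X|$, $|X_H|$, $|Y_H|$ all equal $kp(1-p)+o(k)$. Send unit mass along the $H$-matching and complete the plan arbitrarily. Only $o(k)$ mass moves farther than one step, so (4) with $r=0$ gives $K=p+o(1)$.

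For a between edge, every common neighbor is joined to $x$ or $y$ in $G_0$. Thus $t=O(D)$ and $K\le o(1)$. This proves statement 1 with $K^*=p$.

**Set-up for $\beta\le\delta$.** Now $k\lesssim D$ and $d=Dn^{o(1)}$. Let $r$ be the largest element of $\{0,1,2\}$ with $(r+1)\delta<1$, and put $m=\max(1,D^{r+2}/n)$. Then
$$D^{r+1}\ll n,\qquad m\ll D,\qquad\sqrt m=n^{\beta^*(\delta)+o(1)},\qquad\text{and }\ n\ll D^{r+2}\text{ if }r<2 .$$

An *$x$–$y$ path* will mean a simple path of length between $2$ and $r+2$. A *bundle* is a family of such paths with distinct second nodes and distinct penultimate nodes. Call a path *irregular* in either of two cases:

- it lies in $G_0$ and has length at most $r+1$;
- each of its edges can be assigned to one of $G_0$, $H$ containing that edge, so that both graphs are used.

Every $x$–$y$ path in $G$ lies in $H$, is irregular, or lies in $G_0$ and has length $r+2$. For any distinct $x,y$, let $Z_{xy}$ be the largest size of a bundle in $G_0$, and $I_{xy}$ the largest size of a bundle of irregular paths.

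**Lemma A.3.** *There is a deterministic $z\le6m$ such that w.o.p., for all pairs, $|Z_{xy}-z|\lesssim\sqrt m$ and $I_{xy}\ll k$.*

*Proof.* We use Talagrand's inequality (Janson et al., 2000, Theorem 2.29) in the following form. Let $F$ be a function of independent coordinates that changes by at most $4$ when one coordinate changes. Suppose that $F\ge s$, whenever it holds, is forced by the values of at most $4\lceil s\rceil$ coordinates. Then, for $s,u>0$,
$$P(F\le s-u)\,P(F\ge s)\le\exp\big(-u^2/(256\lceil s\rceil)\big).$$
If $F\ge0$ has median $\mu$, it follows that $|F-\mu|\lesssim\sqrt{1+\mu}$ w.o.p. Also $\mu\le2EF$.

Condition on $H$ and take the edge indicators of $G_0$ as coordinates. Every edge of a path of length at most four contains its second or penultimate node. So an edge lies on at most four paths of a bundle. A bundle of size $s$ is certified by at most $4s$ edges. The inequality therefore applies to $Z_{xy}$ and $I_{xy}$.

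The expected number of $x$–$y$ paths of length $\ell$ in $G_0$ is at most $D^\ell/n$. Hence $EZ_{xy}\le3m$. By symmetry, all $Z_{xy}$ have a common median $z$.

To count paths with a prescribed mixed assignment, set aside one $G_0$-edge, which contributes a factor $q$. Build the rest of the path outward from $x$ and $y$. Each $H$-step has at most $k$ choices, and each $G_0$-step contributes at most $D$ in expectation. At least one step is an $H$-step, so
$$E(I_{xy}\mid H)=O\big(D^{r+1}/n+qk\max(k,D)^r\big)\lesssim1+kD^{r+1}/n\ll k.\qquad∎$$

**Lemma A.4** (Curvature expansion). *Let $\chi=1$ for a within edge and $\chi=0$ otherwise. W.o.p., every edge satisfies*
$$\big|\,d\,(K(x,y)+r)-Z_{xy}-(p^2+rp)k\chi\,\big|\ll k+\sqrt m .$$

*Proof.* Write $Z=Z_{xy}$ and $I=I_{xy}$, and let $\approx$ denote equality up to an error $\ll k+\sqrt m$. Since $(k+m)/\sqrt D\ll k+\sqrt m$, multiplying a quantity $\lesssim k+m$ by $\lambda$ or by $d/d_x$ preserves it up to $\approx$. So it suffices to estimate $d_x(K+r)$.

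If $r=0$, then (5) shows that $d_xK=t+2$ w.o.p. Classifying paths of length two gives $t\approx Z+kp^2\chi$, as required.

Now let $r\ge1$. Every path of length two that is not in $H$ is irregular, so $t=kp^2\chi$ up to an error $\ll k$. If $\chi=1$, it follows from (E2) that $|X_H|\approx|Y_H|\approx kp(1-p)$. By (4), it remains to prove
$$\Gamma_r\approx Z+rkp(1-p)\chi.\tag{6}$$

*Upper bound.* At positive distances, $r+1-\operatorname{dist}\le\sum_{j=1}^r\mathbf 1\{\operatorname{dist}\le j\}$. The mass sent to $Q\cup\{y\}$ is $(\lambda-1)(t+1)\ll k$.

Let $\nu_j$ be the size of a largest matching between $X$ and $Y$ using pairs at distance at most $j$. By König's theorem, some $\nu_j$ nodes cover all such pairs. These pairs therefore carry mass at most $\lambda\nu_j$.

A geodesic of length at most two from $X$ to $Y$ avoids $x$ and $y$. So the matching extends to a bundle of paths of length at most $j+2$. Classifying these paths gives
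$$\nu_j\le|X_H|\chi+I+Z\,\mathbf 1\{j=r\}.$$
Summing over $j$ proves the upper bound in (6).

*Lower bound.* Take a largest bundle in $G_0$ and delete its irregular paths. The remaining paths have length $r+2$ and contain no edge of $H$. Next delete those whose second or penultimate node lies in $Q$. Such a node is the middle node of an irregular path of length two, so at most $3I$ paths are deleted in all.

The survivors match at least $Z-3I$ nodes of $X\setminus X_H$ to nodes of $Y\setminus Y_H$ at distance at most $r$. Send unit mass along these pairs. Each contributes at least $1$ to the sum in (4).

If $\chi=1$, also send unit mass along a maximal $H$-matching between $X_H$ and $Y_H$. It has $\approx kp(1-p)$ pairs, and each contributes $r$.

The lower bound follows if this partial plan can be completed using distances at most $r+1$. For $r=2$, every completion works.

*Completion for $r=1$.* Let $U=N(x)\cup N(y)$. Condition on $H$ and on the $G_0$-edges at $x$, at $y$, and inside $U$. The partial plan can be chosen as a function of this information. The set $X'$ of unused sources satisfies
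$$D/2\le d_x-1-t-|X_H|\chi-Z\le|X'|\lesssim D.$$

Reveal the $G_0$-edges from $X'$ to $V\setminus U$. For $a\in X'$, let $O_a$ be the set of nodes outside $U$ whose only $G_0$-neighbor in $X'$ is $a$. Since $q|X'|\ll1$, its size is binomial with mean $(1-o(1))D$. Thus w.o.p. all $|O_a|\ge D/2$.

Link $a$ to $b\in Y\cup Q$ if $b$ has a $G_0$-neighbor in $O_a$, and always link $a$ to $y$. Linked pairs are at distance at most two. The sets $O_a$ are disjoint, so the links are independent, and each has probability at least $\rho=qD/4$. After halving, the remaining weights lie in $[0,1]$ and total $s\ge D/4$ on each side. Since $s\rho\ge D^3/(16n)\ge n^c$, Lemma A.2 gives the completion w.o.p. ∎

**Proof of statement 1.** If $\beta^*<\beta\le\delta$, then $\sqrt m\ll k$. Lemmas A.3 and A.4 give the claim with $K^*=-r+\big(z+(p^2+rp)k\big)/d$. ∎

**Proof of statement 2.** Now $\beta<\beta^*<\delta$, $m=D^{r+2}/n$ and $k\ll\sqrt m$.

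*Step 1: reduction to exchangeable variables.* Fix $J\ge1$ and distinct nodes $x,y\in B_1$ and $w_1,\dots,w_J\notin B_1$. Put $L=\{y,w_1,\dots,w_J\}$, and let $\mathcal E$ be the event $L\subseteq N(x)$. Since $P(\mathcal E)=pq^J$, statements holding w.o.p. still do so given $\mathcal E$.

For $v\in L$, define $Z'_v$ like $Z_{xv}$, using only paths whose interiors avoid $L$. In a $G_0$-bundle, a node $u\in L\setminus\{v\}$ is second or penultimate on at most two paths. It is the middle node of at most $I_{xu}$ paths of length four, because their first halves form a bundle of irregular $x$–$u$ paths. Hence $0\le Z_{xv}-Z'_v\ll k$. By Lemma A.4, there is a deterministic $\theta=o(\sqrt m)$ such that w.h.p., given $\mathcal E$,
$$\big|d\,(K(x,v)+r)-Z'_v\big|\le\theta\qquad(v\in L).\tag{7}$$

Let $G'$ be $G_0$ with $\{x\}\cup L$ removed, and let $A$ be the set of $G_0$-neighbors of $x$ in $G'$. Let $R_a$ be the ball of radius $r$ about $a$ in $G'$. Then $Z'_v$ is the size of a largest bipartite matching from $A$ to the $G_0$-neighbors of $v$ in $G'$, where $a$ may be matched only into $R_a$. Given $(G',A)$, the variables $Z'_v$ are independent and identically distributed. They are jointly independent of $\mathcal E$.

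*Step 2: anti-concentration.* W.o.p. all balls satisfy $|R_a|=(1+o(1))D^r$. This follows by applying Chernoff's inequality one layer at a time, using $D^r\ll n$. Also $|A|=(1+o(1))D$ w.o.p.

For $a\in A$, put $P_a=R_a\setminus\bigcup_{a'\in A\setminus\{a\}}R_{a'}$. The set $A$ contains each node independently with probability $q$ and is independent of $G'$. Therefore
$$E\Big(\sum_{a\in A}|R_a\setminus P_a|\ \Big|\ G'\Big)\le q^2\sum_a\sum_{b\in R_a}|R_b|=O(nq^2D^{2r})=o(D^{r+1}).$$
By Markov's inequality, w.h.p. all but $o(D)$ nodes $a\in A$ have $|P_a|\ge D^r/2$.

Fix such a pair $(G',A)$ and a node $v\in L$. Reveal the $G_0$-edges from $v$ to nodes of $G'$ outside $\bigcup_aP_a$. Call $a$ *free* if $|P_a|\ge D^r/2$ and $R_a$ contains no revealed neighbor of $v$. The second requirement fails with probability at most $q|R_a|=o(1)$. So w.h.p. at least $D/2$ nodes are free. Reveal also the edges from $v$ to $P_a$ for every non-free $a$.

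A free $a$ can be matched only into $P_a$, and nodes of $P_a$ can be matched only to $a$. Consequently, $Z'_v$ equals a known number plus
$$\sum_{a\text{ free}}\mathbf 1\{v\text{ has a }G_0\text{-neighbor in }P_a\}.$$
These indicators are independent, with means $\Theta(qD^r)=o(1)$. Their total variance is $\Omega(qD^{r+1})=\Omega(m)$. By the Berry–Esseen theorem, every interval of length $4\theta$ has conditional probability $O((\theta+1)/\sqrt m)=o(1)$.

By conditional independence, w.h.p. all pairwise differences of the $Z'_v$ exceed $2\theta$ in absolute value. By (7), the curvatures then have the same order as the $Z'_v$. Exchangeability gives, uniformly over the chosen nodes,
$$P\big(\kappa(x,y)>\max_j\kappa(x,w_j)\mid\mathcal E\big)=\frac1{J+1}+o(1).\tag{8}$$
The case $J=1$ is the coin-toss claim.

*Step 3: failure of separation.* Fix $x\in B_1$. Let $\mathcal N$ count the tuples $(y,w_1,\dots,w_J)$ for which $\mathcal E$ holds. Let $\mathcal N^*$ count those that also satisfy the inequality in (8). The internal and external degrees of $x$ are concentrated, so $\mathcal N=(1+o(1))E\mathcal N$ w.h.p. By (8), $E\mathcal N^*=(1/(J+1)+o(1))E\mathcal N$.

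If $B_1$ is separated, then $\mathcal N^*=\mathcal N$. Markov's inequality bounds the probability of separation by $1/(J+1)+o(1)$. Since $J$ is arbitrary, this probability tends to zero. ∎

### A.4 PROOFS FOR SECTION 4

*Proof of Proposition 4.1.* Put $\bar a_i=f_i(p_i-q)$. By Lemma 3.1, the values $K(e)$ converge uniformly to limits $\bar K_{ij}$ determined by the communities of the endpoints. For $l\ne i$,
$$\bar K_{il}=q+\frac{q\min(\bar a_i,\bar a_l)}{q+\max(\bar a_i,\bar a_l)}<\bar K_{ii}.$$
Let $B_l$ be intermediate. If $\bar a_l\le\bar a_i$, choose $j$ minimizing $\bar a_j$. Otherwise choose $j$ maximizing it. In both cases $j\ne i$ and $\bar K_{ij}<\bar K_{il}<\bar K_{ii}$.

W.h.p. every node has more than $cn$ neighbors in every community. So while at most $cn$ nodes are sampled, an endpoint $x\in B_i$ of the current edge has eligible edges into $B_i$ and $B_j$. Any edge from $x$ into $B_l$ has curvature strictly between theirs, and so cannot maximize $|\kappa(e)-\kappa(e_t)|$. Thus $B_l$ is never entered from another community. ∎

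*Proof of Theorem 4.2.* Take $\tau$ as in Section 4.2. We first show that w.h.p. every community induces a connected graph.

In case (a), condition (2) gives $\Lambda\le1/q\le n/\log n$. Hence
$$n_iq\ge\frac{n_i(p_i-q)^2}{\Lambda^2q}\ge C\sqrt{n\log n/\Lambda}\ge C\log n.\tag{9}$$
So $n_ip_i\ge C\log n$ in case (a), and this also holds in case (b) for large $n$. The probability that $B_i$ is disconnected is then at most $\sum_{u\ge1}n^ue^{-un_ip_i/2}\le n^{-2}$. A union bound gives connectivity of all communities. In particular, every node lies on a within edge.

Next we show that w.h.p.
$$g(e)\le\tau\ \text{ for within edges},\qquad g(e)>\tau\ \text{ for between edges}.\tag{10}$$
In case (a), we have $K_{ii}\le p_i\le\Lambda q$ and $nq\le D_i\le\Lambda nq$. Therefore $\varepsilon_i\le\tau$ and $\gamma_i>4\tau$. By Lemma 3.1, a within edge of $B_i$ has $g\le\varepsilon_i$. A between edge meeting $B_i$ has $g\ge(\gamma_i-2\varepsilon_i)/2>\tau$. In case (b), Theorem 3.3 gives $g=o(k/d)$ on within edges and $g\ge(p^2-o(1))k/(2d)$ on between edges. This proves (10).

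Connectivity and (10) imply that $b(u,v)\le\tau$ exactly when $u$ and $v$ are in the same community. As long as some community is unsampled, every maximizer of $b(S,\cdot)$ therefore lies in an unsampled community.

In case (a), inequality (9) also implies that w.h.p. every node has a neighbor in every other community. The same argument then applies to the restricted rule. ∎

*Proof of Corollary 4.2.1.* On the event above, $b_t>\tau$ for $2\le t\le M$, and $b_{M+1}\le\tau$. The sets $\{v:b(v_t,v)\le\tau\}$, $t\le M$, are exactly the communities. The sample can thus be coupled to agree w.h.p. with uniform $s$-subsets of the true communities chosen independently of $G$. These subsets induce the stated SBM.

In the setting of Proposition 4.1, $g=O(\sqrt{\log n/n})$ on within edges, and $g$ is bounded away from zero on between edges. So (10) also holds with $\tau=n^{-1/4}$. ∎

## B RELATED WORK

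**Curvature and matchings.** Bounding curvature by matchings between neighborhoods goes back to Lin et al. (2011) and Bhattacharya & Mukherjee (2015), as do the leading values $-r$ in Lemma A.4. The upper bound in Lemma A.1 is known; see Kotharkar (2026, Lemma 3.7). Lin et al. (2026) used a fractional Hall condition to show that it is attained in random bipartite graphs. Lemmas A.2 and 3.1 apply that idea with triangles and unequal demands. The expansion in Lemma A.4 and the resulting size exponent are, to our knowledge, new. The scale $\sqrt{n\log n}$ is familiar from Kučera's (1995) degree test for planted cliques.

**Sampling and clustering.** Sampling by the curvature gradient is due to Wu et al. (2023). Using curvature to locate between edges is due to Ni et al. (2019) and Sia et al. (2019). Algorithm 1 applies farthest-first traversal (Gonzalez, 1985) to the single-linkage distance (Gower & Ross, 1969) defined by that gradient. Shen & Cloninger (2026) analyze a Laplacian-based greedy sampler that, in expectation, represents communities in proportion to their sizes. Corollary 4.2.1 instead represents all communities equally.
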